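# The Complexity of Implicit Poisoning Attacks: Feasibility Is ∃ℝ-Complete, Even in Ergodic Turn-Based Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit poisoning attack steers a learning agent toward a *target* policy by changing the policy of a second agent in its environment. Mohammadi et al. (2023) introduced this model and proved that deciding whether an attack exists is NP-hard. We determine the exact complexity: the problem is complete for ∃ℝ, the existential theory of the reals. Hardness holds for every fixed discount factor, in turn-based environments with two actions per agent and strictly positive transition probabilities. We also classify the problem under every combination of bounds on the numbers of states and actions, and when a single agent controls the transitions. In particular, it is NP-complete with two states. We further show that attacks can require probabilities of arbitrary algebraic degree, and that the optimal cost is ∃ℝ-hard to approximate within an almost exponential factor. Finally, for a bounded number of states, we give an efficient algorithm that matches the optimal cost with an arbitrarily small loss in the margin.

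## 1 Introduction

Targeted poisoning attacks in reinforcement learning (RL) alter what an agent experiences during training, so that it learns a policy chosen by the attacker. In the classical models, the attacker edits rewards or transitions [12, 17]. Mohammadi et al. [14] proposed a less direct model, in which the attacker only replaces the policy of the victim's peer. The attack succeeds if the target policy then beats every alternative by a margin $\epsilon$.

Their main result [14, Theorem 1] is that deciding whether such an attack exists is NP-hard. This leaves the exact complexity open. Moreover, their reduction relies on the attacker keeping the victim away from some states. It therefore does not cover ergodic environments, for which their policy search method is first developed.

In this paper, we settle both questions. Our contributions are as follows:

- We prove that feasibility is **∃ℝ-complete**, even in ergodic, turn-based environments with two actions per agent (Theorem 1). Hence it is not in NP unless NP = ∃ℝ.
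- We classify the problem as polynomial, NP-complete or ∃ℝ-complete under all bounds on the numbers of states and actions (Theorem 2). We also settle the cases in which one agent controls the transitions (Theorem 3).
- We show that the feasible attacks can form any compact set defined by non-strict rational polynomial inequalities, up to homeomorphism (Theorem 4).
- We prove that the optimal cost is hard to approximate even when a feasible attack is supplied (Theorem 5). We also answer a question of [14] about their upper bound on the cost (Proposition 1).
- We give an algorithm with a global guarantee for environments with few states (Theorem 6).

### 1.1 Related Work

**Adversarial Attacks in RL.** The optimization view of targeted poisoning was developed in [12, 17]. A recent feasibility characterization for reward poisoning in linear MDPs appears in [2]. Attacks through another agent's policy were studied at test time in [7] and at training time in [14]. To our knowledge, the NP-hardness theorem of [14] is the strongest earlier hardness result for the latter problem. We use the model of [14] and the neighbor policy argument of [14, 17].

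**Stochastic Games and Real Algebra.** Optimal commitment in stochastic games is NP-hard in several settings [4, 11]. ∃ℝ-completeness is known for stationary Nash equilibria with payoff constraints in multi-player perfect information games [8], and for parameter synthesis in Markov models [9]. Those problems have many strategic players, or parameters shared between states. Our problem has neither, and our reduction obtains multiplication from the margin constraint instead. It starts from the problem ETR-INV of Abrahamsen et al. [1]. Theorem 4 follows the pattern of the universality theorems in [1, 13].

**Other Related Work.** Our two-state reduction builds on the fact that one nonconvex quadratic term makes optimization over a polytope NP-hard [15]. We derive the version that we need from the Klee–Minty cube, all of whose vertices appear in a planar shadow [6]. The new part is the embedding into two states. Our polynomial cases adapt the classical linear programs for MDPs and single-controller games [5, 16].

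## 2 Implicit Poisoning Attacks

This section recalls the model of [14].

### 2.1 Multi-Agent Environment

**Environment model.** A two-agent MDP is a tuple $\mathcal M=(\{1,2\},S,A_1\times A_2,P,R_2,\gamma,\sigma)$ with finite state and action sets. Agent 1 is the attacker and agent 2 is the victim. The transition probabilities are $P(s,a_1,a_2,s')$ and the victim's rewards are $R_2(s,a_1,a_2)$. The discount factor is $\gamma\in(0,1)$ and the initial distribution is $\sigma$. All numbers are rational and are written in binary.

**Policies.** The attacker chooses a stationary stochastic policy $\pi_1$. The victim chooses a stationary deterministic policy $\pi_2:S\to A_2$. Writing $\pi_1$ in place of $a_1$ means averaging over $a_1\sim\pi_1(s,\cdot)$.

**Score & Occupancy Measures.** Let $V^{\pi_1,\pi_2}(s)$ and $Q^{\pi_1,\pi_2}(s,a_2)$ be the victim's discounted value functions. The score and the state occupancy measure are

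$$\rho^{\pi_1,\pi_2}=(1-\gamma)\,\sigma\cdot V^{\pi_1,\pi_2},\qquad \mu^{\pi_1,\pi_2}(s)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr[s_t=s].$$

### 2.2 Problem Statement

An instance consists of $\mathcal M$, a deterministic target policy $\pi_2^\dagger$, a default policy $\pi_1^0$ and a margin $\epsilon>0$. A state $s$ is *visited* if $\mu^{\pi_1,\pi_2^\dagger}(s)>0$. An instance is *ergodic* if all states are visited under every $\pi_1$. We call $\pi_1$ *feasible* if

$$\rho^{\pi_1,\pi_2^\dagger}\ge\rho^{\pi_1,\pi_2}+\epsilon\quad\text{for every }\pi_2\text{ that differs from }\pi_2^\dagger\text{ in a visited state}.\tag{1}$$

This is the form of the constraint given in [14, Section 3.1]. The attack problem is

$$\min_{\pi_1}\ \mathrm{Cost}(\pi_1,\pi_1^0)=\Big(\sum_s\|\pi_1(s,\cdot)-\pi_1^0(s,\cdot)\|_1^p\Big)^{1/p}\quad\text{s.t. (1)},\tag{P1}$$

where $p\ge1$. This is the norm used in the algorithms and upper bounds of [14]; their displayed definition interchanges $p$ and $1/p$. The choice of cost has no effect on feasibility.

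The class ∃ℝ consists of the problems that reduce in polynomial time to deciding an existential first-order sentence over the reals. It satisfies NP ⊆ ∃ℝ ⊆ PSPACE [3].

## 3 Characterization Results

We first treat feasibility and then the optimal cost. All proofs are in the appendix.

### 3.1 Computational Complexity

**Theorem 1.** *Deciding whether (P1) is feasible is ∃ℝ-complete. For all fixed rationals $\gamma\in(0,1)$ and $\iota\in(0,1/2]$, it remains ∃ℝ-hard on instances with all of the following properties:*

- *(i) $|A_1|=|A_2|=2$, and in each state the transition depends on the action of at most one agent;*
- *(ii) rewards lie in $[0,1]$ and do not depend on the attacker's action;*
- *(iii) $\sigma$ is uniform and every transition probability is at least $(1-\iota)/|S|$;*
- *(iv) $\epsilon=c/|S|$ for a constant $c=c(\gamma,\iota)>0$, and all numbers have $O(\log|S|)$ bits.*

By (iii), the instances are ergodic, and actions change the next-state distribution by at most $\iota$ in total variation. The margin in (iv) has the largest possible order: a feasible instance satisfying (i)–(iii) has $\epsilon\le 1/((1-\gamma)|S|)$ (Appendix B.2).

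The main obstacle in the proof is property (i). In a turn-based environment, the attacker's probability $z$ in a state only places that state's value somewhere between two other values. Comparisons of values alone then give piecewise linear conditions. However, the loss from a deviation is a value gap *multiplied by an occupancy*. We use the same $z$ twice: it scales an occupancy in one constraint and a value in another. Eliminating $z$ leaves an inequality $XY\ge Z$ between arbitrary affine functions.

The next two results show which restrictions make the problem easier.

**Theorem 2.** *Fix $k_S,k_1,k_2\in\{1,2,\dots,\infty\}$ and consider instances with $|S|\le k_S$, $|A_1|\le k_1$ and $|A_2|\le k_2$. Deciding feasibility is*

- *(a) in P if $\min\{k_S,k_1,k_2\}=1$, or if $k_S$ and at least one of $k_1,k_2$ are finite;*
- *(b) NP-complete if $2\le k_S<\infty$ and $k_1=k_2=\infty$;*
- *(c) ∃ℝ-complete in the remaining case, where $k_S=\infty$ and $k_1,k_2\ge2$.*

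*Both hardness results hold on ergodic instances, for every fixed $\gamma$.*

**Theorem 3.**

- *(a) If transitions do not depend on the attacker's action, feasibility is in P.*
- *(b) If transitions do not depend on the victim's action, feasibility is in P on ergodic instances. Without ergodicity it is NP-complete, even for $|A_1|=|A_2|=2$ and any fixed $\gamma$.*

Part (a) was shown in [14] for ergodic instances and for instances in which neither agent affects transitions.

The reduction behind Theorem 1 also has consequences that need no complexity assumption.

**Theorem 4.** *Let $\Omega\subseteq[0,1]^n$ be defined by finitely many non-strict polynomial inequalities with rational coefficients. There is an instance satisfying (i)–(iii) whose feasible policies, restricted to the states where the attacker's action matters, form a set homeomorphic to $\Omega$. The homeomorphism reads off $n$ action probabilities. Moreover:*

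- *(a) for every algebraic $\alpha\in[0,1]$, some feasible instance forces the attacker to play an action with probability exactly $\alpha$;*
- *(b) some feasible instance with $O(n)$ states, $O(\log n)$-bit numbers and $\epsilon=\Theta(1/n)$ forces a probability of exactly $2^{-2^n}$.*

### 3.2 Bounds on the Optimal Value

**Approximating the Cost.** Mohammadi et al. give a general lower bound on the optimal cost, and an upper bound in a special case. Our next result shows that efficiently computable bounds cannot be close to each other in general, unless P = ∃ℝ.

**Theorem 5.** *Fix $\gamma$, $\iota$, $p$ and $\nu\in(0,1)$, and let $\ell$ be the bit length of the instance. It is ∃ℝ-hard to distinguish instances with optimal cost at most $2^{-\ell^{1-\nu}}$ from instances with optimal cost at least $2$. This holds for instances that satisfy (i)–(iii) and are supplied with a feasible rational policy.*

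**Upper Bound.** For $a\ne\pi_2^\dagger(s)$, the *neighbor* $\pi_2^\dagger\{s,a\}$ plays $a$ in $s$ and follows $\pi_2^\dagger$ elsewhere. Put

$$\alpha^{\pi_1}(s,a)=\rho^{\pi_1,\pi_2^\dagger}-\rho^{\pi_1,\pi_2^\dagger\{s,a\}},\qquad \alpha^*=\max_{\pi_1}\min_{s,\,a\ne\pi_2^\dagger(s)}\alpha^{\pi_1}(s,a).$$

Consider an ergodic instance with $\alpha^*\ge\epsilon$ in which the attacker does not affect transitions. Theorem 3 of [14] bounds its optimal cost by $2\|B\|_\infty|S|^{1/p}$, where

$$B(s,a)=\frac{[\epsilon-\alpha^{\pi_1^0}(s,a)]^+}{\alpha^*-\epsilon+[\epsilon-\alpha^{\pi_1^0}(s,a)]^+}.$$

Here $0/0=0$, and $B$ vanishes on target actions. The authors ask whether the bound can be improved to $2\|B\|_{p,\infty}$. It cannot.

**Proposition 1.** *For every $N\ge4$ there is such an instance with $N$ states and optimal cost $2(N-2)^{1/p}$, in which $B$ has one entry equal to $1$ and all other entries equal to $0$.*

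The proposed bound equals $2$ on these instances. So it fails for every finite $p$, and the bound of [14] is asymptotically tight.

## 4 Algorithms

Our algorithm and our membership proofs use certificates of feasibility. For $W\in\mathbb R^S$, write

$$(T_{\pi_1}W)(s,a)=R_2(s,\pi_1,a)+\gamma\sum_{s'}P(s,\pi_1,a,s')W(s').$$

A *certificate with margin $\epsilon$* for $\pi_1$ consists of a set $U$ with $\operatorname{supp}\sigma\subseteq U\subseteq S$, a vector $V\in\mathbb R^S$ and vectors $W_u\in\mathbb R^S$ for $u\in U$, such that

- (C1) $\sum_{s'\notin U}P(s,\pi_1,\pi_2^\dagger(s),s')=0$ for all $s\in U$;
- (C2) $V(s)\le (T_{\pi_1}V)(s,\pi_2^\dagger(s))$ for all $s$;
- (C3) $W_u(s)\ge (T_{\pi_1}W_u)(s,a)$ for all $u\in U$ and $(s,a)\ne(u,\pi_2^\dagger(u))$;
- (C4) $(1-\gamma)\,\sigma\cdot(V-W_u)\ge\epsilon$ for all $u\in U$.

Lemma 1 shows that a policy is feasible exactly when it has a certificate. For a fixed certificate, (C1)–(C3) are linear in $\pi_1$ and separate over states. We can therefore search over certificates.

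**Algorithm 1: Certificate Search for Implicit Attacks**

*Input:* an instance with rewards in $[0,1]$ and $|A_2|\ge 2$, and a rational $\delta$ with $0<\delta<\min\{\epsilon,1\}$.

1. Set $\eta=\delta/2$ and $\Gamma=\eta\mathbb Z\cap\big[-\frac{\eta}{1-\gamma},\frac{1+\eta}{1-\gamma}\big]$.
2. Enumerate all $U\supseteq\operatorname{supp}\sigma$ and all $V,W_u\in\Gamma^S$ that satisfy (C4) with margin $\epsilon-\delta$.
3. For each choice and each state $s$, minimize $\|\pi_1(s,\cdot)-\pi_1^0(s,\cdot)\|_1$ subject to (C1)–(C3) by linear programming. Record $\pi_1$ if all $|S|$ programs are feasible.
4. Return the cheapest recorded policy, or "infeasible" if there is none.

**Theorem 6.** *Fix an integer $p\ge 1$. Any policy returned by Algorithm 1 is feasible for margin $\epsilon-\delta$. If (P1) is feasible for margin $\epsilon$, the algorithm returns a policy whose cost is at most the optimum of (P1). Its running time is $2^{|S|}\big(\tfrac{5}{(1-\gamma)\delta}\big)^{|S|(|S|+1)}$ times a polynomial in the input length.*

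## 5 Conclusion

We showed that deciding whether an implicit poisoning attack exists is exactly as hard as solving polynomial systems over the reals. Ergodicity, binary actions, turn-based play and a weak attacker do not remove this difficulty, even together. Bounding the number of states does reduce it, as does giving one agent sole control of the transitions. One open question is whether the exponent in Theorem 6 can be made linear in $|S|$.

## A Appendix Overview

- Appendix B proves three supporting lemmas.
- Appendices C, D and E prove Theorems 1, 2 and 3.
- Appendix F proves Theorems 4 and 5 and Proposition 1.
- Appendix G proves Theorem 6.

## B Additional Background Details

If $|A_2|=1$, every $\pi_1$ is feasible, so we assume $|A_2|\ge2$. Besides standard facts about discounted MDPs [16], we use three known results.

- **ETR-INV** [1, Theorem 7]. It is ∃ℝ-complete to decide whether equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ have a common solution in $[1/2,2]^n$.
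- **Fixed dimension** [18]. An existential sentence over the reals with a bounded number of variables can be decided in time polynomial in its length and its maximum degree.
- **Performance difference** [10]. For all $\pi_1,\pi_2,\pi_2'$,

$$\rho^{\pi_1,\pi_2'}-\rho^{\pi_1,\pi_2}=\sum_s\mu^{\pi_1,\pi_2'}(s)\big[Q^{\pi_1,\pi_2}(s,\pi_2'(s))-V^{\pi_1,\pi_2}(s)\big].\tag{2}$$

### B.1 Certificates

**Lemma 1.** *A policy $\pi_1$ is feasible if and only if it has a certificate with margin $\epsilon$. If rewards lie in $[0,1]$, the vectors can be chosen in $[0,1/(1-\gamma)]^S$.*

*Proof.* Suppose that a certificate exists. By (C1), all visited states lie in $U$. Let $\pi_2$ differ from $\pi_2^\dagger$ in a visited state $u$. Policy evaluation operators are monotone contractions. Hence (C2) gives $V\le V^{\pi_1,\pi_2^\dagger}$ and (C3) gives $W_u\ge V^{\pi_1,\pi_2}$. Now (C4) implies (1).

Conversely, let $\pi_1$ be feasible. Let $U$ be the set of visited states, and let $V=V^{\pi_1,\pi_2^\dagger}$. Let $W_u$ be the victim's optimal value function against $\pi_1$ when the action $\pi_2^\dagger(u)$ is forbidden in $u$. Then (C1)–(C3) hold, and the vectors have the stated range. The vector $W_u$ is the value of a deterministic stationary policy that deviates in $u$, so (1) gives (C4). ∎

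After rescaling rewards, Lemma 1 expresses the feasible set as a finite union of projections of compact sets. Thus the minimum in (P1) is attained whenever (P1) is feasible.

### B.2 Neighbor Policies

The next lemma is [14, Lemma 5], which follows [17]. We include its short proof.

**Lemma 2.** *If all states are visited under $\pi_1$, then $\pi_1$ is feasible if and only if $\alpha^{\pi_1}(s,a)\ge\epsilon$ for all $s$ and all $a\ne\pi_2^\dagger(s)$.*

*Proof.* Necessity is immediate. For sufficiency, (2) gives

$$\alpha^{\pi_1}(s,a)=\mu^{\pi_1,\pi_2^\dagger\{s,a\}}(s)\big[V^{\pi_1,\pi_2^\dagger}(s)-Q^{\pi_1,\pi_2^\dagger}(s,a)\big].\tag{3}$$

So all these brackets are positive, and by (2) the target policy is optimal.

Let $\pi_2$ deviate in at least two states, and apply (2) with $\pi_2'=\pi_2^\dagger$. The sum is nonnegative, its weights are positive, and only deviating states contribute. Hence some deviating state has a nonnegative bracket. By (2) again, restoring the target action there does not lower the score. Repeating this step yields a neighbor that scores at least as much as $\pi_2$. ∎

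For rewards in $[0,1]$, (2) with $\pi_2'=\pi_2^\dagger$ also gives $\alpha^{\pi_1}(s,a)\le\mu^{\pi_1,\pi_2^\dagger}(s)/(1-\gamma)$. Some state has occupancy at most $1/|S|$, which proves the bound on $\epsilon$ stated after Theorem 1.

### B.3 From Acyclic to Ergodic Environments

Fix $\gamma$ and $\iota$, and put $\beta=\iota\gamma<1/2$. A *base model* is a two-agent MDP with $N$ states, transitions $\bar P$, discount factor $\beta$ and uniform $\sigma$. It has $A_2=\{0,1\}$, and the target action is $0$ everywhere. We require a state $\bot$ that is absorbing under all actions, and no other cycle in the graph of possible transitions.

The *mixed instance* of a base model has the same rewards, the same $\sigma$, discount factor $\gamma$, and

$$P=\iota\bar P+(1-\iota)/N,\qquad \epsilon=(1-\beta)/N.$$

Given $\pi_1$, let $\bar V$ and $\bar Q$ be the value functions of the target policy in the base model. Define the *gap* $\Delta$ and the *flow* $f$ by

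$$\Delta(s)=\bar Q(s,0)-\bar Q(s,1),\qquad f(s)=1+\beta\sum_{s'}f(s')\bar P(s',\pi_1,0,s).$$

Note that $f\ge1$.

**Lemma 3.** *A policy $\pi_1$ is feasible in the mixed instance if and only if $f(s)\Delta(s)\ge1$ for all $s$.*

*Proof.* Fix any pair of policies, and view $P$ and $\bar P$ as the induced matrices. The occupancy measure in the mixed instance satisfies

$$\mu=(1-\gamma)\sigma+\gamma\mu P=(1-\beta)\sigma+\beta\mu\bar P.$$

This equation determines the occupancy measure of the base model. So the two models have the same occupancies and scores, and all states are visited. Under the target policy, $\mu=(1-\beta)f/N=\epsilon f$.

In the base model, changing the victim's action in $s$ does not change the occupancy of $s$. For $s\ne\bot$ this holds because $s$ lies on no cycle. For $s=\bot$ no transition changes. Thus (3), applied to the base model, gives $\alpha^{\pi_1}(s,1)=\epsilon f(s)\Delta(s)$. Lemma 2 completes the proof. ∎

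## C Proof of Theorem 1

For an affine function $F$, let $\|F\|$ be the sum of the absolute values of its coefficients, including the constant term. A *system* $\Phi$ over $x\in[0,1]^n$ is a list of constraints

$$L_j(x)\ge0\quad(1\le j\le J),\qquad X_k(x)Y_k(x)\ge Z_k(x)\quad(1\le k\le m).$$

Here $L_j,X_k,Y_k,Z_k$ are rational affine functions whose norms are at most a given rational $D\ge1$.

**Lemma 4.** *From $\Phi$ one can build, in polynomial time, an instance satisfying (i)–(iii) with $N=4n+J+3m+3$ states and $\epsilon=(1-\beta)\beta^3/(16DN)$. The attacker's action matters only in states $v_i^+$, $v_i^-$ and $p_k$. Let $x_i$, $y_i$ and $z_k$ be its probabilities of action $1$ in these states. There is a continuous map $\zeta:[0,1]^n\to[0,1]^m$, computable exactly in polynomial time at rational points, such that:*

- *(a) if $\pi_1$ is feasible, then $y=x$, the point $x$ solves $\Phi$, and $z_k=\zeta_k(x)$ whenever $X_k(x)Y_k(x)=Z_k(x)$;*
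- *(b) if $x$ solves $\Phi$, then every policy with $y=x$ and $z=\zeta(x)$ is feasible;*
- *(c) $\|\zeta(x)-\zeta(0)\|_\infty\le\|x\|_\infty$ for all $x\in[0,1]^n$.*

*Proof.* **Normalizing the products.** Put $\theta=1/(1+\beta)>2/3$, $g=(1+\theta)/2$ and $\tau=(1-\theta)/(2D)$. Define the affine functions

$$G_k=g+\tau X_k,\qquad K_k=4D+Y_k,\qquad H_k=4D\,G_k+gY_k+\tau Z_k.$$

Expanding gives

$$K_kG_k-H_k=\tau\,(X_kY_k-Z_k).\tag{4}$$

On $[0,1]^n$ we have $\theta\le G_k\le1$ and $H_k\ge 8D/3-D-1/6>0$. Also $\|G_k\|\le1$, $\|K_k\|\le5D$ and $\|H_k\|\le6D$. Define

$$\zeta_k(x)=\frac{1/G_k(x)-1}{\beta}\in[0,1].$$

Since $1-\theta=\beta\theta$, we have $|G_k(x)-G_k(0)|\le\beta\theta\|x\|_\infty/2$. Hence $|\zeta_k(x)-\zeta_k(0)|\le\|x\|_\infty/(2\theta)$, which proves (c).

**States that the victim does not control.** Put $M=7D/\beta\ge14D$. We build a base model with $A_1=\{0,1\}$. In the following states, the victim's action does not affect the transition. Its action $0$ earns the listed reward, and its action $1$ earns one less.

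| State | Reward | Next state |
|---|---|---|
| $\bot$ | $0$ | $\bot$ |
| $\oplus$ | $M/\beta^2$ | $\bot$ |
| $\ominus$ | $-M/\beta^2$ | $\bot$ |
| $v_i^+$ | $0$ | $\oplus$ if $a_1=1$, otherwise $\bot$ |
| $v_i^-$ | $0$ | $\ominus$ if $a_1=1$, otherwise $\bot$ |
| $p_k$ | $0$ | $t_k$ if $a_1=1$, otherwise $\bot$ |

In these states $\Delta=1$, so the condition of Lemma 3 always holds. Moreover, $\bar V(v_i^+)=Mx_i/\beta$ and $\bar V(v_i^-)=-My_i/\beta$.

**States that the victim controls.** Let $b_i,b_i'\ge0$ satisfy $\sum_i(b_i+b_i')\le M$. Consider an action that pays $b_0$ and then moves to $v_i^+$ with probability $b_i/M$, to $v_i^-$ with probability $b_i'/M$, and to $\bot$ otherwise. Its $\bar Q$-value is

$$b_0+\sum_ib_ix_i-\sum_ib_i'y_i.$$

For an affine $F$, let $\langle F\rangle$ be obtained from $F(x)$ by replacing $x_i$ with $y_i$ wherever its coefficient is negative. If $\|F\|\le M$, an action of this kind has value $\langle F\rangle$. We add the following states, specifying such actions by their values.

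| State | Action $0$ (target) | Action $1$ |
|---|---|---|
| $e_i^+$ | $1+x_i-y_i$ | $0$ |
| $e_i^-$ | $1$ | $x_i-y_i$ |
| $o_j$ | $\langle1+L_j\rangle$ | $0$ |
| $t_k$ | $\langle H_k/\beta\rangle$ | $\langle H_k/\beta-G_k\rangle$ |
| $q_k$ | $\langle1+K_k-H_k\rangle$ | pays $0$ and moves to $p_k$ |

All the functions involved have norm at most $M$. The only cycle is the loop at $\bot$, so this is a base model.

**The constraints.** Under the target policy, no transition of the base model enters $e_i^\pm$, $o_j$, $q_k$ or $p_k$. These states therefore have flow $1$. The only transition into $t_k$ comes from $p_k$, so

$$f(t_k)=w_k:=1+\beta z_k.$$

The conditions of Lemma 3 at $e_i^+$ and $e_i^-$ together say that $x_i=y_i$. Assume this, so that $\langle F\rangle=F(x)$. The condition at $o_j$ is then $L_j(x)\ge0$.

Next, $\bar V(p_k)=\beta z_k\bar V(t_k)=z_kH_k(x)$. Hence

$$\Delta(q_k)=1+K_k(x)-H_k(x)-\beta z_kH_k(x),\qquad \Delta(t_k)=G_k(x).$$

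The conditions at $t_k$ and $q_k$ are therefore

$$w_kG_k(x)\ge1\qquad\text{and}\qquad K_k(x)\ge w_kH_k(x).\tag{5}$$

Since $G_k,H_k>0$, (5) implies $K_kG_k\ge w_kG_kH_k\ge H_k$. By (4), this gives $X_kY_k\ge Z_k$. If $X_kY_k=Z_k$, both inequalities in the chain are equalities. Then $w_k=1/G_k$, that is, $z_k=\zeta_k(x)$. This proves (a).

Conversely, suppose that $X_kY_k\ge Z_k$ and $z_k=\zeta_k(x)$. Then $w_k=1/G_k$, and (4) gives (5). This proves (b).

**Rescaling.** All rewards have absolute value at most $M/\beta^2+1\le R_{\max}:=8D/\beta^3$. In the mixed instance, replace each reward $r$ by $(r+R_{\max})/(2R_{\max})$, and divide $\epsilon$ by $2R_{\max}$. This preserves (1). The resulting instance satisfies (i)–(iii) and has the stated margin. ∎

**Proof of Theorem 1.** For membership, introduce real variables for $\pi_1$, $V$ and $W_u$ $(u\in S)$. Add one $\{0,1\}$-valued variable per state to describe $U$. The existence of a policy with a certificate is then an existential sentence of polynomial size. By Lemma 1, it is true exactly when (P1) is feasible.

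For hardness, take an instance of ETR-INV and substitute $\xi_i=(1+3x_i)/2$. Write each linear equation as two inequalities. Write $\xi_i\xi_j=1$ as $\xi_i\xi_j\ge1$ and $(-\xi_i)\xi_j\ge-1$. This gives an equivalent system with $D=6$. Lemma 4 turns it into an instance that satisfies (i)–(iii) and is feasible exactly when the system is solvable.

The margin is $(1-\beta)\beta^3/(96N)$. The rewards and the entries of $\bar P$ come from a finite set that depends only on $\beta$. Hence (iv) holds. ∎

## D Proof of Theorem 2

Part (c) follows from Theorem 1. The case $|A_2|=1$ is trivial. The cases $|S|=1$ and $|A_1|=1$ follow from Theorem 3(a), whose proof does not use Theorem 2.

### D.1 Upper Bounds for a Bounded Number of States

Enumerate the sets $U$. Collect $V$ and the $W_u$ into a vector $\omega$, whose dimension is at most the constant $|S|(|S|+1)$. For each $s$, the simplex constraints and (C1)–(C3) form a system

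$$E_s(\omega)\,\pi_1(s,\cdot)\le b_s(\omega)$$

whose entries are affine in $\omega$. It has $|A_1|$ sign constraints and at most $r=|S||A_2|+4$ other rows.

The solution set is bounded, so it has a vertex whenever it is nonempty. A vertex is determined by a set $I_s$ of $|A_1|$ rows with determinant $d_s(\omega)\ne0$. By Cramer's rule, it equals $n_s(\omega)/d_s(\omega)$ for a vector $n_s$ of determinants. By Lemma 1, the instance is thus feasible exactly when, for some $U$ and $(I_s)_s$, there is an $\omega$ that satisfies (C4) and

$$d_s\ne0,\qquad d_s\,(E_sn_s-d_sb_s)\le0\qquad\text{for all }s.$$

These polynomials have degree at most $2|A_1|+1$ in a bounded number of variables. They can be expanded in polynomial time by interpolation. The sentence can then be decided in polynomial time by [18].

Guessing $(I_s)_s$ proves membership in NP. Each $I_s$ has at most $\binom{|A_1|+r}{r}\le(|A_1|+r)^{\min\{|A_1|,r\}}$ possible values. If $|A_1|$ or $|A_2|$ is bounded, all guesses can be enumerated in polynomial time. This completes (a).

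### D.2 Hardness with Two States

**An algebraic form of 3-SAT.** Take a 3-SAT formula with $n$ variables. Put $\lambda=1/5$ and $t_0=0$. Impose on $t\in\mathbb R^n$ the Klee–Minty inequalities

$$\lambda t_{j-1}\le t_j\le1-\lambda t_{j-1}\qquad(1\le j\le n).\tag{6}$$

They imply $t\in[0,1]^n$. Give the two literals of variable $j$ the values $t_j$ and $1-t_j$. For each clause, require its literal values to sum to at least $4/5$. Finally, require

$$t_n^2\ge\Lambda(t):=\sum_{j=1}^n\lambda^{2(n-j)}(t_j-\lambda t_{j-1}).\tag{7}$$

Using $(u-v)(1-v-u)=u-v-u^2+v^2$ and telescoping, we get

$$\Lambda(t)-t_n^2=\sum_{j=1}^n\lambda^{2(n-j)}(t_j-\lambda t_{j-1})(1-\lambda t_{j-1}-t_j).$$

Under (6), every summand is nonnegative. So (7) holds exactly when each $t_j$ equals one of its two bounds in (6).

Identify the upper bound with "true" and the lower bound with "false". Every assignment determines one such point $t$. True literals have value at least $4/5$, and false literals have value at most $1/5$. A clause constraint therefore holds exactly when the clause is satisfied. Hence the constraints are solvable if and only if the formula is satisfiable.

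**The environment.** Let $S=\{s_1,s_2\}$, let $\sigma$ be uniform, and set $\epsilon=1/2$. Let $A_1=\{0,\dots,n\}$, and put $t_j=n\,\pi_1(s_1,j)$ for $j\ge1$. Every point of $[0,1]^n$ arises in this way. Any affine function $F(t)$ can be made an expected reward in $s_1$: pay $F(0)$ if $a_1=0$, and $F(n\mathbf e_j)$ if $a_1=j$.

The victim has the target action $0$, an action $a_L$ for each linear constraint $L(t)\ge0$ above, and an action $*$. In $s_2$, the target action pays $0$ and all others pay $-1$. With $\kappa=\gamma/(4n)$, the expected rewards in $s_1$ are

$$1+t_n\ \text{ for }0,\qquad t_n-L(t)\ \text{ for }a_L,\qquad t_n+\kappa\Lambda(t)\ \text{ for }*.$$

All transitions are uniform, except that the joint action $(n,*)$ in $s_1$ stays in $s_1$ with probability $1/4$. The instance is ergodic, so Lemma 2 applies.

The target policy scores $(1+t_n)/2$, so each neighbor must score at most $t_n/2$. There are three kinds of neighbors.

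- A deviation in $s_2$ scores exactly $t_n/2$.
- Playing $a_L$ in $s_1$ scores $(t_n-L(t))/2$. This gives the constraint $L(t)\ge0$.
- Under $*$ in $s_1$, the occupancy of $s_1$ satisfies $\mu(s_1)=1/2-\kappa t_n\mu(s_1)$. The score is therefore $\frac{t_n+\kappa\Lambda(t)}{2(1+\kappa t_n)}$. This is at most $t_n/2$ exactly when (7) holds.

Thus the instance is feasible if and only if the formula is satisfiable. ∎

## E Proof of Theorem 3

**Part (a).** The set of visited states does not depend on $\pi_1$ and can be found by graph search. By the proof of Lemma 1, we may take $U$ to be this set, and then (C1) holds. Since $P$ does not depend on $\pi_1$, conditions (C2)–(C4) are jointly linear in $\pi_1$, $V$ and the $W_u$. Feasibility is therefore a linear program of polynomial size.

**Part (b), upper bounds.** Occupancies now depend only on $\pi_1$. The vectors $\psi(s,a_1)=\mu(s)\pi_1(s,a_1)$ are exactly the nonnegative solutions of the flow equations [16]

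$$\sum_{a_1}\psi(s',a_1)=(1-\gamma)\sigma(s')+\gamma\sum_{s,a_1}\psi(s,a_1)P(s,a_1,s').$$

Put

$$g_\psi(s,a)=\sum_{a_1}\psi(s,a_1)\big[R_2(s,a_1,\pi_2^\dagger(s))-R_2(s,a_1,a)\big].$$

Then $\rho^{\pi_1,\pi_2^\dagger}-\rho^{\pi_1,\pi_2}=\sum_sg_\psi(s,\pi_2(s))$. So $\pi_1$ is feasible exactly when each state $s$ satisfies one of two linear conditions: either $\psi(s,\cdot)=0$, or $g_\psi(s,a)\ge\epsilon$ for all $a\ne\pi_2^\dagger(s)$.

Guessing the condition for each state leaves a linear program, which proves membership in NP. On ergodic instances the first condition never holds, so no guess is needed.

**Part (b), hardness.** Take a 3-SAT formula with $n$ variables and $m\ge1$ clauses. Create a state for each variable, literal and clause, and an absorbing state $\bot$. Let $\sigma$ be uniform on the variable and clause states, and set $\epsilon=(1-\gamma)/(n+m)$.

From variable $i$, the attacker's two actions lead to its two literals. Let $z_i$ be the probability of the positive literal. A literal moves to each clause containing it with probability $1/m$, and otherwise to $\bot$. Clauses move to $\bot$.

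The victim's target action pays $r(s)$ and its other action pays $0$. We set $r=1$ on variables, $r=1/\gamma$ on literals and on $\bot$, and $r=1/(1+\gamma^2/m)$ on clauses. With $f=\mu/\epsilon$, feasibility means that $f(s)r(s)\in\{0\}\cup[1,\infty)$ for all $s$.

This condition always holds on variables, where $f=1$, and on $\bot$, where $f\ge\gamma$. On the two literals of variable $i$, the product $fr$ equals $z_i$ and $1-z_i$. The condition there says that $z_i\in\{0,1\}$. For a clause $C$, we have $f(C)=1+(\gamma/m)\sum_{l\in C}f(l)>0$. The condition there says that $C$ contains a chosen literal. So feasible attacks correspond to satisfying assignments. ∎

## F Proofs of Theorems 4 and 5 and Proposition 1

**Proof of Theorem 4.** Add a variable for each monomial of degree at least two that divides a monomial in the description of $\Omega$. Require each new variable to equal the product of two variables of lower degree, using two opposite product inequalities. All monomials take values in $[0,1]$, and the defining inequalities of $\Omega$ become affine.

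Each point of $\Omega$ extends uniquely and continuously to a solution $x$ of this system, and every solution arises in this way. All product constraints are tight at every solution. By Lemma 4(a) and (b), the feasible triples $(x,y,z)$ are exactly the points $(x,x,\zeta(x))$ with $x$ a solution. Projection onto the original $n$ coordinates is therefore a homeomorphism onto $\Omega$.

For (a), define $\Omega=\{\alpha\}$ by the minimal polynomial of $\alpha$ and a rational isolating interval. For (b), apply Lemma 4 with $D=2$ to the equations $x_1=1/4$ and $x_{i+1}=x_i^2$ for $i<n$. ∎

**Proof of Theorem 5.** Let $\Phi$ be the system with $D=6$ from the proof of Theorem 1. Let $\delta=2^{-h}$, with $h$ chosen below. Define a system $\Phi'$ over $(x_0,x)\in[0,1]^{n+1}$ by

$$x_0\cdot x_0\ge x_0,\qquad \delta-x_i\ge0\quad(1\le i\le n),$$

$$L_j(x/\delta)+6x_0\ge0,\qquad X_k(x/\delta)\,Y_k(x/\delta)\ge Z_k(x/\delta)-42x_0.$$

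Every solution has $x_0\in\{0,1\}$. The point $(1,0)$ is always a solution. A point $(0,x)$ is a solution exactly when $x/\delta$ solves $\Phi$.

Apply Lemma 4 to $\Phi'$ with norm bound $48/\delta$. To each point $\bar x\in[0,1]^{n+1}$, associate the policy $(\bar x,\bar x,\zeta(\bar x))$ that plays action $0$ in all other states. Let $\pi_1^0$ be the policy of the origin. The policy of $(1,0)$ is feasible and rational, and we supply it with the instance. There are two cases.

- If $\xi$ solves $\Phi$, the policy of $(0,\delta\xi)$ is feasible. By Lemma 4(c), its probabilities differ from those of $\pi_1^0$ by at most $\delta$. Its cost is at most $2\delta N$.
- If $\Phi$ has no solution, every feasible policy has $x_0=1$. Its cost is at least $2$.

The number $N$ of states does not depend on $h$. Each number in the instance has $O(h+\log N)$ bits, so $\ell=O(N^2(h+\log N))$. Choose $h=N^{\lceil3/\nu\rceil}$. The reduction is then polynomial, and $\ell^{1-\nu}=O(N^2h^{1-\nu})=O(h/N)$. Hence $2\delta N\le2^{-\ell^{1-\nu}}$ once $N$ exceeds a constant. We ensure this by adding unused variables. ∎

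**Proof of Proposition 1.** Let $n=N-2$ and $A_1=\{0,1\}$. Consider the base model with states $t,s_1,\dots,s_n,\bot$, defined as follows.

- State $\bot$ pays $-a_2$.
- State $s_i$ pays $a_1-a_2$ and moves to $\bot$.
- In $t$, the victim's action $0$ pays $0$ and moves to a uniformly random $s_i$. Its action $1$ pays $\beta-1$ and moves to $\bot$.

The default policy always plays $0$. The mixed instance is ergodic, and the attacker does not affect its transitions.

Let $x_i=\pi_1(s_i,1)$. In all states other than $t$ we have $\Delta=1$, so their constraints hold for every $\pi_1$. In $t$ we have $f(t)=1$ and $\Delta(t)=1-\beta\big(1-\frac1n\sum_ix_i\big)$.

By Lemma 3, $\pi_1$ is feasible exactly when all $x_i=1$. So the optimal cost is $2n^{1/p}$, and $\alpha^*=\epsilon$. The default policy violates only the constraint at $t$. Hence $B(t,1)=1$ and all other entries of $B$ vanish. ∎

## G Algorithms: Additional Details

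**Proof of Theorem 6.** Every recorded policy has a certificate with margin $\epsilon-\delta$. By Lemma 1, it is feasible for that margin.

Now let $\pi_1^*$ be optimal for margin $\epsilon$. Take a certificate $(U,V,(W_u)_u)$ for it with entries in $[0,1/(1-\gamma)]$. Put $b=\gamma\eta/(1-\gamma)$, so that $b+\eta=\eta/(1-\gamma)$ and $\gamma(b+\eta)=b$.

Round $V-b$ down to multiples of $\eta$ to obtain $\hat V$. Round $W_u+b$ up to multiples of $\eta$ to obtain $\hat W_u$. All entries lie in $\Gamma$. Since $V-b-\eta\le\hat V\le V-b$, we have

$$(T_{\pi_1^*}\hat V)(s,\pi_2^\dagger(s))\ge(T_{\pi_1^*}V)(s,\pi_2^\dagger(s))-\gamma(b+\eta)\ge V(s)-b\ge\hat V(s).$$

So (C2) is preserved. The symmetric computation preserves (C3), and (C1) is unchanged. The left side of (C4) decreases by at most $2(1-\gamma)(b+\eta)=\delta$.

The algorithm therefore enumerates the rounded certificate, and $\pi_1^*$ is feasible for its linear programs. In every state, the policy recorded for this certificate is at least as close to $\pi_1^0$ as $\pi_1^*$ is. Its cost is thus at most $\mathrm{Cost}(\pi_1^*,\pi_1^0)$.

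Finally, there are at most $2^{|S|}$ sets $U$, a certificate has at most $|S|(|S|+1)$ entries, and

$$|\Gamma|\le\frac{1+2\eta}{(1-\gamma)\eta}+1\le\frac{5}{(1-\gamma)\delta}.$$

Each choice requires $|S|$ linear programs of polynomial size, which gives the stated running time. ∎
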